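\documentclass[journal,onecolumn,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Gi}{\mathbb{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\DeclareMathOperator{\rank}{rank}
\allowdisplaybreaks

\begin{document}
\title{On the Secure Degrees of Freedom of the Rayleigh Fading Parallel Relay-Eavesdropper Channel\\ with a Partially Deaf Relay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a relay-eavesdropper channel with $L$ parallel subchannels in which the full-duplex relay hears the source on only $m$ of them. The gains are i.i.d.\ Rayleigh and known to the receivers, and the source and relay share no randomness. The transmitters know each receiver's gains instantaneously, with a delay, or not at all. We determine the secure degrees of freedom for every $L$, every $m$ and all nine patterns of knowledge. The value is $L/2$ if either receiver's gains are known instantaneously, $\min\{L/2,(3L+2m)/7\}$ if both are delayed, $\min\{L/2,(L+m)/3\}$ if one is delayed and the other unknown, and $0$ if both are unknown. Thus listening on a quarter of the subchannels is necessary and sufficient to make up for the delay of both channels. The converses hold for all codes, linear or not. In particular, the fading wiretap channel with a deaf helper and delayed knowledge of both channels has exactly $3/7$ secure degrees of freedom.
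\end{abstract}

\section{Introduction}
A trusted relay can help against an eavesdropper by forwarding the message or by sending noise \cite{LaiElGamal}. Awan, Zaidi and Vandendorpe \cite{AZV} studied this choice over parallel subchannels. They considered both a relay that hears the source and a deaf one, and they applied their bounds to Rayleigh fading with instantaneous channel state information at the transmitters (CSIT). Their upper bound for the fading model allows arbitrarily correlated inputs and does not involve the source-to-relay (S-R) links.

In a parallel channel, hearing and deafness are the two ends of a scale, since the relay may hear some subchannels and miss the others. In this paper we ask on how many subchannels the relay needs to listen, and what each of them is worth. We answer in terms of secure degrees of freedom (SDoF), for i.i.d.\ Rayleigh fading and receivers that know all gains. The answer depends on the CSIT.

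The closest earlier results concern a deaf relay, usually called a helper. With instantaneous CSIT one helper gives $1/2$ SDoF \cite{XieUlukus}, even if the eavesdropper's gains are unknown \cite{MXU}. Following the discovery that delayed CSIT is useful \cite{MAT}, Yang et al.\ \cite{YKPS} showed that one two-antenna transmitter has $2/3$ SDoF when both single-antenna receivers report their gains with a delay. Separate transmitters that also get output feedback were studied in \cite{ZASV}. For a source and a helper without output feedback, Lashgari and Avestimehr \cite{LA} treated delayed CSIT from the destination and none from the eavesdropper. They showed that $1/3$ is the best value for \emph{linear} schemes. To our knowledge, there is no published matching converse for general codes, and the case in which both channels are delayed has not been settled even for linear schemes.

We solve these two problems as the case $m=0$ of the model in which the relay hears $m$ of $L$ subchannels. With instantaneous CSIT from either receiver, listening adds no SDoF to the deaf value $L/2$. With delayed CSIT from both, a deaf relay gives $3L/7$, and each heard subchannel adds $2/7$ until $L/2$ is reached. With delayed CSIT from one receiver and none from the other, a deaf relay gives $L/3$, and each heard subchannel adds $1/3$ until $L/2$ is reached.

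The lower bounds come from short linear schemes. They use the retransmission of overheard combinations \cite{MAT} and the reuse of earlier observations of artificial noise \cite{YKPS}. When both channels are delayed, the gain comes from letting one relay symbol unlock an old message symbol while it masks a new one.

The upper bounds rest on a dichotomy. If the transmitters do not know a receiver's current gains, there is a random signal level above which that receiver decodes both inputs and below which its output has full entropy. We prove this with the potential method for projections of measures \cite{Kaufman,FH}, which is closely related to the aligned image sets of Davoodi and Jafar \cite{DJ}. The dichotomy lets us adapt the rank argument of Lashgari, Avestimehr and Suh \cite{LAS} to general codes and to a listening relay. To obtain $(3L+2m)/7$, we apply it to both receivers and compare the two levels in every channel use.

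We write $X^t$ for $(X_1,\ldots,X_t)$ and $X_{\M}$ for $(X_t)_{t\in\M}$, and we drop the index to denote a whole sequence. The set of Gaussian integers is $\Gi$, and $[z]\in\Gi$ is obtained by rounding down the real and imaginary parts of $z$. For an integer $k\ge0$ we put $x^{[k]}=[x/2^k]$, componentwise for vectors. Logarithms are binary, and $c$ is an absolute constant whose value may change from line to line.

\section{The Fading Parallel Relay-Eavesdropper Channel}
A transmission of $n$ time instants over $L$ subchannels occupies $T=nL$ \emph{slots}. We number them $t=1,\ldots,T$, first by time and then by subchannel. The relay hears subchannels $1,\ldots,m$, where $0\le m\le L$, and $\M$ is the set of the $nm$ slots on these subchannels. The relay, destination and eavesdropper receive, respectively,
\begin{align}
Y_{1,t}&=f_tX_{1,t}+Z_{1,t},\qquad t\in\M,\notag\\
Y_t&=h_tX_{1,t}+h'_tX_{2,t}+Z_t,\notag\\
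Y_{2,t}&=g_tX_{1,t}+g'_tX_{2,t}+Z_{2,t},\label{model}
\end{align}
where $X_{1,t}$ and $X_{2,t}$ are the source and relay inputs. We set $Y_{1,t}=0$ for $t\notin\M$. All gains and noises are i.i.d.\ $\CN(0,1)$. Let $\bh_t=(h_t,h'_t)$ and $\bg_t=(g_t,g'_t)$, and let $\Omega$ be the collection of all gains. The destination and the eavesdropper know $\Omega$, and the relay learns $f_t$ together with $Y_{1,t}$.

The CSIT is described by a pair $\sigma\in\{\mathsf I,\mathsf D,\mathsf N\}^2$. The first letter refers to the gains $\bh$ and the second to the gains $\bg$. At time $i$, the source and relay know the gains in question up to time $i$ ($\mathsf I$, instantaneous), up to time $i-1$ ($\mathsf D$, delayed), or not at all ($\mathsf N$).

The message $W$ is uniform on $2^{nR}$ values. Each source input is a function of $W$, the source's private randomness and the CSIT. Each relay input is a function of the relay's private randomness, its observations at earlier times and the CSIT. The message, the two private sources of randomness, the gains and the noises are mutually independent. The inputs satisfy
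\begin{equation}\label{power}
\frac1n\sum_{t=1}^T\Ex|X_{1,t}|^2\le P,\qquad \frac1n\sum_{t=1}^T\Ex|X_{2,t}|^2\le P,
\end{equation}
where the expectation includes the fading. The rate $R$ is achievable if, as $n\to\infty$, the destination recovers $W$ from $(Y,\Omega)$ with vanishing error probability and $I(W;Y_2,\Omega)/n\to0$. The secrecy capacity $C_s(P)$ is the supremum of the achievable rates. The SDoF are $\lim_{P\to\infty}C_s(P)/\log P$.

\section{Bounds on the Secrecy Capacity}
Define
\begin{equation}\label{dof}
d_\sigma(L,m)=
\begin{cases}
L/2, & \text{if $\sigma$ contains $\mathsf I$},\\
\min\{L/2,\ (3L+2m)/7\}, & \text{if } \sigma=\mathsf{DD},\\
\min\{L/2,\ (L+m)/3\}, & \text{if } \sigma=\mathsf{DN}\text{ or }\mathsf{ND},\\
0, & \text{if } \sigma=\mathsf{NN}.
\end{cases}
\end{equation}

\subsection{Upper bound}
\begin{theorem}\label{upper}
For the channel \eqref{model}, every $\sigma$ and every $P\ge4$,
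\[
C_s(P)\le d_\sigma(L,m)\log P+cL\log\log P.
\]
\end{theorem}
\begin{IEEEproof}
Appendix \ref{tools} establishes four lemmas, and Appendix \ref{converse} derives the bound from them.
\end{IEEEproof}

\subsection{Lower bound}
\begin{theorem}\label{lower}
For the channel \eqref{model} and every $\sigma$,
\[
C_s(P)\ge d_\sigma(L,m)\log P-o(\log P).
\]
For $\sigma\in\{\mathsf{DD},\mathsf{DN},\mathsf{ND}\}$ this holds even if only the relay has the CSIT.
\end{theorem}
\begin{IEEEproof}
\textbf{a) Reduction to ranks.} Each scheme below uses at most seven slots, at increasing times. It carries a vector $\mathbf w$ of $r$ message symbols and a vector $\mathbf u$ of private noise symbols. The noise symbols are written $u$ for the source and $v$ for the relay. All symbols are i.i.d.\ $\CN(0,\epsilon P)$. Each input is a linear combination of the symbols and observations of its node, with coefficients that are polynomials in the gains known to that node.

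For fixed gains, a receiver obtains $M_w\mathbf w+M_u\mathbf u$ plus Gaussian noise whose covariance is at least the identity and does not depend on $P$. Its information about $\mathbf w$ is therefore
\[
\big(\rank[M_w\ M_u]-\rank M_u\big)\log P+O(1).
\]
This information is at most $7\log(1+qP)$, where $q$ is a polynomial in the moduli of the gains. By dominated convergence, the pre-log may be averaged over the gains.

Call a scheme \emph{valid} if, almost surely, the destination's noiseless outputs determine $\mathbf w$ and the eavesdropper has $\rank[M_w\ M_u]=\rank M_u$. Copies of a scheme on disjoint slots form a memoryless wiretap channel with input $\mathbf w$, whose outputs include the gains. On a memoryless wiretap channel with an average input cost, the difference of the two mutual informations is an achievable secrecy rate \cite{CK,BL}. Hence a valid scheme carries $r\log P-o(\log P)$ secret bits per copy. Given $\mathbf w$, each input has second moment at most $c(\|\mathbf w\|^2+\epsilon P+1)$. So \eqref{power} holds for a small fixed $\epsilon$ and all large $P$.

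\textbf{b) Three building blocks.} We list the input pairs $(X_1,X_2)$ slot by slot. Slots are numbered within each block, and each block has its own symbols and gains. The noiseless outputs of the destination and the eavesdropper are $y_t$ and $e_t$. Put
\[
\Delta=g_1g'_2h'_1h_2-g'_1g_2h_1h'_2,
\]
which is nonzero almost surely.

\emph{Block $K$} consists of the two slots
\[
(u,\ v_1),\qquad (u+w,\ v_2).
\]
With delayed knowledge of $\bh$, the relay computes $\kappa=h_1h'_2v_2-h_2h'_1v_1$. The destination has
\[
h_1y_2-h_2y_1=h_1h_2w+\kappa,
\]
so it obtains $w$ once it learns $\kappa$. At $w=0$, the map $(u,v_1,v_2)\mapsto(e_1,e_2,\kappa)$ has determinant $\Delta$. Thus $\kappa$ is a noise dimension that the eavesdropper has not yet seen.

\emph{Block $J_0$} takes two relay symbols $\kappa_1,\kappa_2$ and needs delayed knowledge of $\bg$. It consists of the three slots
\[
(w,\ \kappa_1),\qquad(w,\ \kappa_2),\qquad(0,\ g_1g'_2\kappa_2-g_2g'_1\kappa_1).
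\]
The last relay input equals $g_1e_2-g_2e_1$, so $e_3$ is a linear combination of $e_1$ and $e_2$. The map $(w,\kappa_1,\kappa_2)\mapsto(y_1,y_2,y_3)$ has determinant $-h'_3\Delta$, so the destination obtains all three symbols.

\emph{Block $J_1$} takes one relay symbol $\kappa$ and also needs delayed knowledge of $\bg$. It consists of the two slots
\[
(w,\ \kappa),\qquad(0,\ g_1Y_{1,1}+f_1g'_1\kappa),
\]
the first of which must be heard by the relay. Apart from receiver noise, the last relay input equals $f_1e_1$, so $e_2$ is a multiple of $e_1$. The destination obtains $y_1$ and $e_1$, and hence $w$ and $\kappa$.

\textbf{c) The case $\mathsf{DD}$.} Run two copies of $K$ and feed the resulting $\kappa_1,\kappa_2$ into $J_0$. The destination obtains the message symbol of $J_0$ together with $\kappa_1,\kappa_2$, and then the other two message symbols. The eavesdropper's last output depends linearly on the preceding two, so its total rank is at most six. At $\mathbf w=0$, its first six outputs are the four outputs of the $K$ blocks and nonzero multiples of $\kappa_1,\kappa_2$. These have rank six. The scheme is therefore valid. It sends three symbols in seven slots, and the relay need not hear any of them.

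Likewise, run one copy of $K$ and feed $\kappa$ into $J_1$. The destination obtains both message symbols, and both ranks at the eavesdropper equal three. This scheme sends two symbols in four slots, one of which is heard.

Per time instant, use $x=\min\{m,L/4\}$ copies of the four-slot scheme and $(L-4x)/7$ copies of the seven-slot scheme. The number of message symbols per time instant is
\[
2x+\frac{3(L-4x)}7=\frac{3L+2x}7=d_{\mathsf{DD}}(L,m).
\]

\textbf{d) The cases $\mathsf{ND}$ and $\mathsf{DN}$.} For $\mathsf{ND}$, use $J_0$ and $J_1$ with fresh relay noise symbols in place of the $\kappa$'s. Both are valid by part b).

For $\mathsf{DN}$, block $K$ followed by the slot $(0,\kappa)$ is valid by part b). It attains the rate $1/3$ of \cite{LA}. If a heard slot is available, use
\[
(u,\ v),\qquad(w,\ h_1Y_{1,1}+f_1h'_1v).
\]
The last relay input is $f_1y_1$ apart from receiver noise, and the destination cancels it. The eavesdropper's noise rank is two, because $(u,v)\mapsto(e_1,y_1)$ is invertible.

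In both cases, one symbol takes three slots without listening, or two slots of which one is heard. With $x=\min\{m,L/2\}$ copies of the shorter scheme per time instant, we get $x+(L-2x)/3=(L+x)/3$ symbols, as required.

\textbf{e) Instantaneous CSIT.} Here we use known alignment schemes \cite{BU,XieUlukus,MXU}, which send one symbol in two slots without listening. If $\bh$ is known, send $(h'_1u,\,h_1v)$ and $(h'_2u+w,\,h_2v)$. The noise reaches the destination only through $u+v$, while the eavesdropper's noise matrix has determinant $\Delta$. If $\bg$ is known, send $(g'_tw,\,g_tv)$ for $t=1,2$. The eavesdropper sees only multiples of $w+v$, while the destination's matrix has determinant $-\Delta$.

\textbf{f) Scheduling.} Divide time into frames of $84$ instants. Let a batch contain $84$ times the above numbers of copies, which are then integers. A batch has $84L$ slots, at most $84m$ of which must be heard. Place the $s$th slot of every copy in batch $b$ in frame $b+s$. Each frame then receives at most $84L$ slots, at most $84m$ of which must be heard, so they fit. Every delay requirement is met. The overhead is at most six frames, which is negligible for long transmissions.
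\end{IEEEproof}

\section{Secure Degrees of Freedom}
Theorems \ref{upper} and \ref{lower} give the following characterization.
\begin{theorem}\label{main}
For all $L\ge1$, $0\le m\le L$ and $\sigma\in\{\mathsf I,\mathsf D,\mathsf N\}^2$, the channel \eqref{model} has exactly $d_\sigma(L,m)$ secure degrees of freedom.
\end{theorem}

\begin{corollary}
In the channel \eqref{model}, the least number of heard subchannels that yields $L/2$ SDoF is $0$ if $\sigma$ contains $\mathsf I$, $\lceil L/4\rceil$ for $\mathsf{DD}$, and $\lceil L/2\rceil$ for $\mathsf{DN}$ and $\mathsf{ND}$.
\end{corollary}

Taking $L=1$ and $m=0$ gives the result for a completely deaf relay.
\begin{corollary}
The i.i.d.\ Rayleigh fading wiretap channel with one helper has $3/7$ SDoF under delayed CSIT from both receivers. It has $1/3$ SDoF under delayed CSIT from one receiver and none from the other.
\end{corollary}

\begin{remark}
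Theorem \ref{main} determines only the pre-log of the secrecy capacity. It also assumes that each S-R link is either absent or has a signal-to-noise ratio proportional to $P$. We make no claim about links of intermediate strength.
\end{remark}

\section{Numerical Results}
Table \ref{tab} evaluates \eqref{dof} for $L=64$, the number of subchannels used in \cite{AZV}. With a deaf relay, delaying both channels costs one seventh of the SDoF. Listening on $16$ subchannels removes this loss. If the eavesdropper's gains are never learned, the loss is one third, and $32$ subchannels are needed to remove it.

\begin{table}[ht]
\centering
\caption{Secure degrees of freedom for $L=64$}\label{tab}
\begin{tabular}{l|cccccc}
\hline
Heard subchannels $m$ & $0$ & $8$ & $16$ & $24$ & $32$ & $64$\\
\hline
$\sigma$ contains $\mathsf I$ & $32$ & $32$ & $32$ & $32$ & $32$ & $32$\\
$\mathsf{DD}$ & $27.43$ & $29.71$ & $32$ & $32$ & $32$ & $32$\\
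$\mathsf{DN}$ or $\mathsf{ND}$ & $21.33$ & $24$ & $26.67$ & $29.33$ & $32$ & $32$\\
$\mathsf{NN}$ & $0$ & $0$ & $0$ & $0$ & $0$ & $0$\\
\hline
\end{tabular}
\end{table}

\appendices
\section{Auxiliary Lemmas}\label{tools}
We use four elementary facts. The first three are maximum entropy bounds; for (F1), add a uniform dither to $\xi$.
\begin{itemize}
\item[(F1)] If $\xi\in\Gi$, and $z,r$ are functions of $V$ with $\Ex[|\xi-z|^2\mid V]\le r^2$, then $H(\xi|V)\le\Ex\log(1+r^2)+c$.
\item[(F2)] If $Z\sim\CN(0,1)$ is independent of $(\xi,V,V')$ and $z$ is a function of $V$, then $I(V';\xi+Z|V)\le\log(1+\Ex|\xi-z|^2)$.
\item[(F3)] A random integer $k\ge0$ has $H(k)\le\log(1+\Ex k)+c$.
\item[(F4)] If $\bh\sim\CN(0,I_2)$ and $x\ne x'$ are in $\Gi^2$, then $\Pr\{[\bh\cdot x]=[\bh\cdot x']\}\le2/\|x-x'\|^2$. Indeed, the event forces $|\bh\cdot(x-x')|^2<2$, and this variable is exponential with mean $\|x-x'\|^2$.
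\end{itemize}

\subsection{The dichotomy}
\begin{lemma}\label{dich}
Let $X\in\Gi^2$ be random with $p=\Ex\|X\|^2<\infty$, let $\bh\sim\CN(0,I_2)$ be independent of $(X,V)$, and put $y=[\bh\cdot X]$. There is an integer $k=k(X,V)\ge0$ such that $S=(k,X^{[k]})$ satisfies
\[
H(k)\le\delta,\qquad H(S|y,V,\bh)\le\delta,\qquad H(y|S,V,\bh)\ge2\Ex k-\delta,
\]
where $\delta=c\log\log(4+p)$.
\end{lemma}
\begin{IEEEproof}
Let $\mu$ be the conditional law of $X$ given $V$, and identify $\Gi^2$ with $\mathbb Z^4$. Let $Q_k(x)=\{x':(x')^{[k]}=x^{[k]}\}$ be the dyadic cube of side $2^k$ containing $x$. Let $Q^*_k(x)$ be the union of this cube and its $80$ neighbors. For $x$ in the support of $\mu$, define
\[
\phi(x)=\max_{k\ge0}\,(k+1)^24^{-k}\mu(Q_k(x)),\qquad
\psi(x)=\sum_{k\ge0}\frac{\mu(Q_k^*(x))}{(k+1)^2\mu(Q_k(x))}.
\]
Let $k(x,V)$ be the smallest maximizer in $\phi(x)$. For each fixed $k$, the $\mu$-mean of $\mu(Q_k^*(x))/\mu(Q_k(x))$ is at most $81$, since every cube is counted at most $81$ times. Hence $\Ex\psi(X)\le162$.

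For $x'\ne x$, let $k\ge0$ be the least integer with $\|x-x'\|\le2^k$. Then $x'\in Q_k^*(x)$, and the probability in (F4) is at most $8\cdot4^{-k}$. Both statements also hold for $x'=x$ with $k=0$. Therefore
\[
\Ex_{\bh}\,\mu\{x':[\bh\cdot x']=[\bh\cdot x]\}\le8\sum_{k\ge0}4^{-k}\mu(Q_k^*(x))\le8\phi(x)\psi(x).
\]
From now on $k=k(X,V)$. Jensen's inequality, applied first to $\bh$ and then to $\psi(X)$, gives
\begin{align}
H(y|V,\bh)&=\Ex\big[-\log\mu\{x':[\bh\cdot x']=[\bh\cdot X]\}\big]\notag\\
&\ge\Ex\big[2k-2\log(k+1)-\log\mu(Q_k(X))\big]-c.\label{pot}
\end{align}
The left side is at most $\log(1+p)+c$ by (F1), and $2k-2\log(k+1)\ge k-2$. So $\Ex k\le\log(1+p)+c$. Consequently $H(k)$ and $\Ex\log(k+1)$ are at most $c\log\log(4+p)$.

For each value of $k$, the measure $\mu$ induces a probability distribution on the cubes of side $2^k$. Nonnegativity of relative entropy then gives
\[
\Ex[-\log\mu(Q_k(X))]\ge H(S|k,V)\ge H(S|V)-H(k).
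\]
Substituting in \eqref{pot},
\begin{equation}\label{pot2}
H(y|V,\bh)\ge H(S|V)+2\Ex k-c\log\log(4+p).
\end{equation}
Since $\bh$ is independent of $(S,V)$,
\[
H(y|V,\bh)=H(S|V)+H(y|S,V,\bh)-H(S|y,V,\bh).
\]
Together with \eqref{pot2}, this proves the third claim. It also proves the second, because $H(y|S,V,\bh)\le2\Ex k+c$ by (F1).
\end{IEEEproof}

\subsection{The quantized channel}
Fix $P\ge4$ and a sequence of codes that achieves the rate $R$. \emph{From here on, all entropies and mutual informations are conditioned on $\Omega$.} We write $a\lesssim b$ if $a\le b+cT\log\log P+o(n)$ as $n\to\infty$. Define
\[
A_t=[X_{1,t}],\qquad B_t=[X_{2,t}],\qquad D_t=[h_tA_t+h'_tB_t],\qquad E_t=[g_tA_t+g'_tB_t].
\]
The numbers $p_t=\Ex(|A_t|^2+|B_t|^2)$ have average at most $cP$. By concavity, $\sum_t\log(1+p_t)\lesssim T\log P$ and $\sum_t\log\log(4+p_t)\lesssim0$.

\begin{lemma}\label{quant}
For every $\sigma$:
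\begin{itemize}
\item[(i)] $H(W|D)\lesssim0$ and $I(W;E)\lesssim0$;
\item[(ii)] $H(D)\lesssim nL\log P$ and $H(A_\M)\lesssim nm\log P$;
\item[(iii)] given any two of $A_t,B_t,D_t,E_t$, the other two have entropy at most $c$;
\item[(iv)] $I(W,A;B|A_\M)\lesssim0$;
\item[(v)] $H(A)\lesssim H(E)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(i) The differences $Y_t-Z_t-D_t$ and $Y_{2,t}-E_t$ have second moments at most $c$. Hence $I(W;Y|D)\le cT$ by the chain rule and (F2), and $H(E|Y_2)\le cT$ by (F1). Now use Fano's inequality and the secrecy condition.

(ii) By (F1) and Jensen's inequality, $H(D_t)\le\Ex\log(1+\|\bh_t\|^2)+\log(1+p_t)+c$. Similarly, $H(A_t)\le\log(1+p_t)+c$. For $m\ge1$, the average of $p_t$ over $\M$ is also at most $cP$ by \eqref{power}. Sum these bounds using concavity.

(iii) Any two of the four variables equal $M(A_t,B_t)^{\mathsf T}$ up to an error of norm at most $2$, for a $2\times2$ matrix $M$ determined by the gains. Up to sign, $\det M$ is $1$, a single gain, or $h_tg'_t-h'_tg_t$. Since $\|M^{-1}\|=\|M\|/|\det M|$, we have $\Ex\log(1+\|M^{-1}\|^2)\le c$ in each case. Apply (F1).

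(iv) Given $\Omega$, the sequence $B$ is a function of $Y_1$ and the relay's private randomness, and the latter is independent of $(W,X_1,Y_1)$. So the quantity in question is at most $\sum_{t\in\M}I(W,A;Y_{1,t}|A_\M,Y_1^{t-1})$. Each term is at most $c$ by (F2) with $z=f_tA_t$.

(v) We have
\begin{align*}
H(E)&\ge\sum_tH(E_t|A^{t-1},B^t)\overset{(a)}{\gtrsim}\sum_tH(A_t|A^{t-1},B^t)\overset{(b)}{\ge}\sum_tH(A_t|A^{t-1},Y_1^{t-1})\\
&=H(A)-\sum_{s<t}I(A_t;Y_{1,s}|A^{t-1},Y_1^{s-1})\\
&=H(A)-\sum_{s\in\M}I(A;Y_{1,s}|A^s,Y_1^{s-1})\overset{(c)}{\gtrsim}H(A),
\end{align*}
where $(a)$ uses (iii), $(b)$ uses the strict causality of the relay, and $(c)$ uses (F2).
\end{IEEEproof}

By (F1), any random level $k\ge0$ satisfies
\begin{equation}\label{resid}
H(D_t|k,A_t^{[k]},B_t^{[k]})\le2\Ex k+c,\qquad H(E_t|k,A_t^{[k]},B_t^{[k]})\le2\Ex k+c.
\end{equation}
In the next two lemmas, $F$ is either $W$ or a constant. Their proofs treat the two receivers alike, so they also hold with $(D,\bh)$ and $(E,\bg)$ exchanged.

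\subsection{A receiver with delayed CSIT}
\begin{lemma}\label{delayed}
Suppose the CSIT of $\bh$ is $\mathsf D$. There are random levels $j_t\ge0$ such that $S_t=(j_t,A_t^{[j_t]},B_t^{[j_t]})$ satisfies
\begin{gather}
H(j)\lesssim0,\qquad\sum_tH(S_t|D^t,F)\lesssim0,\label{dec}\\
2\sum_t\Ex j_t\lesssim\sum_tH(D_t|S_t,D^{t-1},F)\le H(D|F),\label{sat}\\
H(S|F)+H(A,B|F)\lesssim2H(D|F)+H(A_\M|D,F).\label{budget}
\end{gather}
Moreover,
\begin{equation}\label{ratio}
2H(E|F)\lesssim3H(D|F)+H(A_\M).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $V$ consist of $F$, $D^{t-1}$ and all gains other than $\bh_t$. The inputs in slots $1,\ldots,t$ are chosen without knowledge of $\bh_t$, so $\bh_t$ is independent of $(A_t,B_t,V)$. Apply Lemma \ref{dich} to $X=(A_t,B_t)$ and sum over $t$. This gives \eqref{dec} and \eqref{sat}.

To prove \eqref{budget}, we expand $H(D|F)$ in two ways. By \eqref{dec} and Lemma \ref{quant}(iii),
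\begin{equation}\label{exp1}
H(D|F)=I(D;A|F)+H(D|A,F)\gtrsim I(S;A|F)+H(B|A,F).
\end{equation}
Next, let $S'=(j_t,B_t^{[j_t]})_{t\le T}$. By \eqref{dec}, both $H(S'|D,F)$ and $H(S'|B)$ are $\lesssim0$. Also, $S$ and $S'$ determine each other given $A$. Hence
\[
I(D;B|A_\M,F)\gtrsim H(S'|A_\M,F)\ge H(S|A,F).
\]
By Lemma \ref{quant}(iii) and (iv),
\[
H(D|B,A_\M,F)\gtrsim H(A|B,A_\M,F)\gtrsim H(A|A_\M,F).
\]
It follows that
\begin{align}
H(D|F)&=I(D;A_\M|F)+I(D;B|A_\M,F)+H(D|B,A_\M,F)\notag\\
&\gtrsim H(S|A,F)+H(A|F)-H(A_\M|D,F).\label{exp2}
\end{align}
The sum of \eqref{exp1} and \eqref{exp2} is \eqref{budget}.

Finally, \eqref{resid} and \eqref{sat} give $H(E|F)\lesssim H(S|F)+H(D|F)$. Add the inequality $H(E|F)\le H(A,B|F)$ and use \eqref{budget} to obtain \eqref{ratio}.
\end{IEEEproof}
For $m=0$, inequality \eqref{ratio} is the entropy counterpart of the rank ratio inequality of \cite{LAS}.

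\subsection{A receiver without CSIT}
The next lemma is the aligned images bound of \cite{DJ}. We include a proof that covers Rayleigh gains and average power constraints.
\begin{lemma}\label{none}
If the CSIT of $\bg$ is $\mathsf N$, then $H(D|F)\lesssim H(E|F)$.
\end{lemma}
\begin{IEEEproof}
Put $r_t=\lceil\log(1+|D_t|)\rceil$. Then $\Ex r_t\le\log(1+p_t)+c$, so $H(r)\lesssim0$ and $\sum_t\Ex\log(1+r_t)\lesssim0$.

Condition on $F$, on $r$ and on all gains other than $\bg$. Then $D$ is a function of $(A,B)$, and $\bg$ is independent of $(A,B)$. For every possible value $a$ of $D$, draw $x(a)$ from the conditional law of $(A,B)$ given $D=a$. Call the resulting table $\Lambda$, and take it independent of $(D,\bg)$. Replacing $(A,B)$ by $x(D)$ does not change the law of $(D,E,\bg)$. After this replacement, $E$ is a function of $(D,\Lambda,\bg)$, so
\[
H(E|F)\ge H(E|F,r,\Lambda)=H(D|F,r)-H(D|E,F,r,\Lambda).
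\]
It remains to show that the last entropy is $\lesssim0$.

Fix $\Lambda$ and two possible values $a,a'$ of $D$. If $a_t\ne a'_t$, then $\|x_t(a)-x_t(a')\|\ge1$, and hence
\[
|a_t-a'_t|\le(\|\bh_t\|+\sqrt2)\,\|x_t(a)-x_t(a')\|.
\]
Use (F4) and the independence of the $\bg_t$. For fixed $a$, the expected number of values $a'$ that produce the same $E$ as $a$ is at most
\[
\prod_t\bigg(1+\sum_{z\in\Gi,\ 0<|z|\le2^{r_t+1}}\frac{2(\|\bh_t\|+\sqrt2)^2}{|z|^2}\bigg)\le\prod_tc\,(1+\|\bh_t\|^2)(1+r_t).
\]
By Jensen's inequality, $H(D|E,F,r,\Lambda)$ is at most the expected logarithm of the right side, which is $\lesssim0$.
\end{IEEEproof}

\section{Proof of Theorem \ref{upper}}\label{converse}
Since $D$ is a function of $(A,B)$, Lemma \ref{quant}(i) gives
\begin{equation}\label{basic}
nR\lesssim H(D)-H(D|W),\qquad H(E)\lesssim H(E|W),\qquad H(W|A,B)\lesssim0.
\end{equation}

\textbf{a) Arbitrary CSIT.} We extend the argument of \cite{XieUlukus} to a listening relay. By secrecy, \eqref{basic} and Lemma \ref{quant}(v),
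\[
nR\lesssim H(W|E)\lesssim H(A,B|E)=H(A,B)-H(E)\lesssim H(B|A).
\]
By Lemma \ref{quant}(iii) and (iv),
\[
H(D|W)\ge H(D|W,A)\gtrsim H(B|W,A)\gtrsim H(B|A_\M)\ge H(B|A).
\]
Combining these with \eqref{basic},
\begin{equation}\label{b1}
2nR\lesssim H(D).
\end{equation}

\textbf{b) The cases $\mathsf{DN}$, $\mathsf{ND}$ and $\mathsf{NN}$.} For $\mathsf{DN}$, use Lemma \ref{none} with constant $F$, then \eqref{basic}, then \eqref{ratio} with $F=W$:
\[
2H(D)\lesssim2H(E)\lesssim2H(E|W)\lesssim3H(D|W)+H(A_\M).
\]
For $\mathsf{ND}$, exchange the receivers in both lemmas. Use \eqref{ratio} with constant $F$, then \eqref{basic}, then Lemma \ref{none} with $F=W$:
\[
2H(D)\lesssim3H(E)+H(A_\M)\lesssim3H(E|W)+H(A_\M)\lesssim3H(D|W)+H(A_\M).
\]
In both cases, \eqref{basic} yields
\begin{equation}\label{b2}
3nR\lesssim H(D)+H(A_\M).
\end{equation}
For $\mathsf{NN}$, the two receivers are statistically identical, so $nR\lesssim I(W;D)=I(W;E)\lesssim0$.

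\textbf{c) The case $\mathsf{DD}$.} Apply Lemma \ref{delayed} to the destination with $F=W$, obtaining $j_t$ and $S_t$. Apply it also to the eavesdropper with constant $F$, obtaining levels $k_t$ and $U_t=(k_t,A_t^{[k_t]},B_t^{[k_t]})$. Thus $S$ consists of input digits that the destination decodes given the message, and $U$ consists of input digits that the eavesdropper decodes. Put
\[
\alpha=2\sum_t\Ex j_t,\qquad\beta=2\sum_t\Ex k_t,\qquad\gamma=2\sum_t\Ex\min\{j_t,k_t\}.
\]

\emph{Step 1: the rate is limited by the digits that the eavesdropper does not decode.} Since $H(U|E)\lesssim0$, we have $I(W;E,U)\lesssim0$. Given the levels $k$, the variable $U$ consists of a function of $A$ and a function of $B$. Conditioning on a function of either argument cannot increase a mutual information. So, by Lemma \ref{quant}(iv),
\begin{equation}\label{indep}
I(W,A;B|A_\M,U)\le I(W,A;B|A_\M,k)\le I(W,A;B|A_\M)+H(k)\lesssim0.
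\end{equation}
We now bound the rate twice. First,
\[
nR\lesssim I(W;D|U)\le H(D|U)-H(D|W,A,U)\overset{(a)}{\lesssim}\beta-H(B|W,A,U)\overset{(b)}{\lesssim}\beta-H(B|A_\M,U),
\]
where $(a)$ uses \eqref{resid} and Lemma \ref{quant}(iii), and $(b)$ uses \eqref{indep}. Second,
\begin{align*}
nR&\lesssim H(W|E,U)\overset{(c)}{\lesssim}H(B|E,U)\le H(A_\M,B|E_\M,U)\\
&\overset{(d)}{=}H(A_\M,B|U)-H(E_\M|U)\le H(A_\M)+H(B|A_\M,U)-H(E_\M|U),
\end{align*}
where $(c)$ uses \eqref{basic} and Lemma \ref{quant}(iii), and $(d)$ holds because $E_\M$ is a function of $(A_\M,B)$. Adding the two bounds,
\begin{equation}\label{s1}
2nR\lesssim\beta+H(A_\M)-H(E_\M|U).
\end{equation}

\emph{Step 2: the digits that only the destination decodes.} For every $t$,
\begin{align*}
H(E_t|U_t,E^{t-1})&\le I(E_t,U_t;W,S|E^{t-1})+H(E_t|U_t,S_t)\\
&\le I(E_t;W,S|E^{t-1})+H(U_t|E^t)+H(E_t|U_t,S_t).
\end{align*}
The pair $(U_t,S_t)$ specifies both inputs down to level $\min\{j_t,k_t\}$. Sum over $t$, and use \eqref{resid} together with the eavesdropper's versions of \eqref{dec} and \eqref{sat}. We get
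\begin{equation}\label{s2}
\beta\lesssim I(E;W,S)+\gamma\le I(E;W)+H(S|W)+\gamma\lesssim H(S|W)+\gamma.
\end{equation}

\emph{Step 3: the digits that only the eavesdropper decodes.} Given $S_t$ and $k_t$, the variable $B_t^{[k_t]}$ takes at most $4^{\max\{j_t-k_t,0\}}$ values. Given $k_t$, $B_t^{[k_t]}$ and $D_t$, the variable $A_t^{[k_t]}$ lies within $c\,(1+(1+|h'_t|)/|h_t|)$ of a known point, so its entropy is at most $c$ by (F1). Since $H(k)\lesssim0$, it follows that
\[
H(U|D,S)\lesssim2\sum_t\Ex\max\{j_t-k_t,0\}=\alpha-\gamma.
\]
By the chain rule, \eqref{dec} and Lemma \ref{quant}(iii),
\begin{align}
H(A_\M|D,W)&\le H(S|D,W)+H(U|D,S)+H(E_\M|U)+H(A_\M|D,E_\M)\notag\\
&\lesssim\alpha-\gamma+H(E_\M|U).\label{s3}
\end{align}

\emph{Step 4: combining the bounds.} The eavesdropper's version of \eqref{sat} and \eqref{basic} give $\beta\lesssim H(E)\lesssim H(E|W)\le H(A,B|W)$. Adding this to \eqref{s2},
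\begin{align*}
2\beta&\lesssim\gamma+H(S|W)+H(A,B|W)\\
&\overset{(e)}{\lesssim}\gamma+2H(D|W)+H(A_\M|D,W)\\
&\overset{(f)}{\lesssim}\alpha+2H(D|W)+H(E_\M|U)\\
&\overset{(g)}{\lesssim}3H(D|W)+H(E_\M|U),
\end{align*}
where $(e)$, $(f)$ and $(g)$ use \eqref{budget}, \eqref{s3} and \eqref{sat}, respectively. Substitute this into twice \eqref{s1}, and drop the remaining term $-H(E_\M|U)$. The result is $4nR\lesssim3H(D|W)+2H(A_\M)$. By \eqref{basic},
\begin{equation}\label{b3}
7nR\lesssim3H(D)+2H(A_\M).
\end{equation}

Finally, insert Lemma \ref{quant}(ii) into \eqref{b1}, \eqref{b2} and \eqref{b3}, divide by $n$, and let $n\to\infty$. Up to an additive term $cL\log\log P$, this bounds $R$ by $\frac L2\log P$, $\frac{L+m}3\log P$ and $\frac{3L+2m}7\log P$ in the respective cases. Together with the bound for $\mathsf{NN}$ in part b), this proves Theorem \ref{upper}.

\end{document}
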